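\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}_*}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\title{\bf A two-case stability proof for over-redundant manipulation under high-gain feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rossi, Tognon, Carli, Franchi and Schenato used singular perturbation theory to show that their continuous-time kinematic controller stabilizes the full dynamics of a cooperative manipulation system when the force gain is high. We give a short direct proof: the larger of the configuration error and the scaled velocity error decays exponentially. The proof works on any ball of their formulation on whose closure the model is regular and nonsingular, and it gives every rate below the kinematic one. It requires the initial velocity error to lie below a threshold independent of the force gain. The original statement omits the initial velocity, and we show that some condition on it is necessary. The same two cases handle an arbitrary initial velocity, with a gain depending on the initial state, and give an invariant neighborhood for starts from rest when the kinematic gain is scalar.
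\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A team of robots carrying a common load is often controlled in two layers. A kinematic law assigns a velocity to each robot, and a high-gain force loop makes the robots follow these velocities. The design is useful only if the true second-order system reaches its target without leaving the region where the kinematics is nonsingular. For over-redundant teams with continuous measurements, this is the content of the main theorem of Rossi et al.\ \cite[Theorem~1]{Rossi}.

The proof in \cite{Rossi} checks the five hypotheses of a singular perturbation theorem \cite[Theorem~11.4]{Khalil}. That theorem rests on converse Lyapunov theorems for a reduced system and a boundary-layer system, and on the composite Lyapunov method \cite{Saberi}. More direct tools are available for related problems. High-gain robot control is classically studied with explicit quadratic Lyapunov functions, see e.g.\ \cite{Qu}, and two-time-scale systems are treated in general norms in \cite{Cothren} under contractivity assumptions. The closest argument we know is that of Molnar et al.\ \cite[Theorem~3]{Molnar}. They transfer invariance from kinematics to dynamics by combining linearly a configuration barrier and a norm of the velocity error, assuming that the velocity error decays exponentially on its own. Model-based feedforward can enforce such decay \cite{Molnar,Kvalheim}, but the controller of \cite{Rossi} has no such term.

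In this note we prove the theorem by controlling each of the two errors only while it is the larger one. When the configuration error is larger, the kinematic law shrinks it. When the scaled velocity error is larger, the force loop shrinks it. No stability theorem is invoked, no cross terms have to be balanced, and the inertia matrix is never differentiated. The ingredients are classical: taking the maximum of two Lyapunov functions comes from small-gain theory \cite{Jiang}, and the variable $s$ used below is that of Slotine and Li \cite{Slotine}. Our contribution is the resulting short proof, together with an account of the initial velocity, which the statement in \cite{Rossi} needs to restrict but does not mention. The sampled-data propositions of \cite{Rossi} concern the kinematic model and are not treated here.

Section~\ref{sec:model} recalls the model and the statement. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:velocity} supplements it with other initial velocities and with counterexamples, and Section~\ref{sec:concl} concludes.

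\section{MODELING AND PROBLEM FORMULATION}\label{sec:model}

\subsection{Kinematics}

The robot positions $p\in\mathbb{R}^n$ depend on the Lagrangian coordinates $q\in\mathbb{R}^m$ through $p=h(q)$. Thus $\dot p=A_q\dot q$, where $A_q=\partial h/\partial q$. Given a target $q^r$, the commanded velocity is
\begin{equation}\label{eq:u}
u=-A_qK(q-q^r),
\end{equation}
where $K$ is diagonal with positive entries. Its smallest diagonal entry $\kappa$ is the convergence rate of the kinematic model $\dot p=u$. The system in \cite{Rossi} has $n>m$ and a star-like structure, but we shall use neither fact.

\subsection{Dynamics under high-gain feedback}

With gravity compensated, the dynamics and the force feedback are
\begin{equation}\label{eq:dyn}
M(q)\ddot q+C(q,\dot q)\dot q=A_q^\top F,\qquad F=-\alpha(\dot p-u),
\end{equation}
where $M$ is the inertia matrix, $C$ is the Coriolis matrix and $\alpha>0$ is the force gain.

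\subsection{Problem formulation}

Let $|\cdot|$ be the Euclidean norm. Fix a diagonal matrix $D$ with positive entries, and let $\|v\|$ denote either the $2$-norm or the $\infty$-norm of $Dv$. The feasible set is
\[
\B=\{q:\ \|q-q^r\|<R\},\qquad R>0 .
\]
Theorem~1 of \cite{Rossi} asserts that there is a neighborhood $\U\subseteq\B$ of $q^r$ such that, for all $\alpha$ above some threshold, a trajectory with $q(0)\in\U$ remains in $\U$ and tends to $q^r$ exponentially.

Since \eqref{eq:dyn} has second order, this needs a condition on $\dot q(0)$; without one it is false (Proposition~\ref{prop:limits}). In \cite{Rossi} the condition is implicit in the proof. That proof, written out for $K=kI$, establishes local exponential stability of the state $(q,\dot q)=(q^r,0)$ and concludes that $q(t)$ stays in $\B$. We make the condition explicit and obtain both conclusions with $\U=\B$.

\begin{ass}\label{ass}
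For $q$ in the closure of $\B$:
\begin{enumerate}
\item $h$ is twice continuously differentiable and $A_q$ has full column rank;
\item $M$ is continuous, symmetric and positive definite, and $C$ is continuous and linear in $\dot q$.
\end{enumerate}
\end{ass}

The first item is assumed in \cite{Rossi}, with three derivatives in place of two. The second lists standard properties of inertia and Coriolis matrices. The vector field is then continuous, so solutions exist locally, and our estimates apply to every solution.

\section{Feedback controller: stability}\label{sec:main}

From now on we drop the arguments of $A$, $M$ and $C$, and set
\[
e=q-q^r,\qquad s=\dot q+Ke,\qquad w=\dot p-u=As .
\]
Since $F=-\alpha w$, the closed loop \eqref{eq:u}--\eqref{eq:dyn} reads
\begin{align}
\dot e&=-Ke+s,\label{eq:e}\\
\dot s&=-\alpha M^{-1}A^\top w+(K-M^{-1}C)\dot q.\label{eq:s}
\end{align}

\begin{thm}\label{thm:main}
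Let Assumption~\ref{ass} hold and let $0<\lambda<\kappa$. There exist $\delta,\bar\alpha>0$ such that, if
\[
\alpha>\bar\alpha,\qquad q(0)\in\B,\qquad |\dot p(0)-u(0)|<\delta R,
\]
then
\begin{enumerate}
\item the solution exists and $q(t)\in\B$ for all $t\ge0$;
\item $q(t)\to q^r$ exponentially. More precisely,
\[
V=\max\{\|q-q^r\|,\ |\dot p-u|/\delta\}
\]
satisfies $V(t)\le V(0)\exp(-\lambda t)$.
\end{enumerate}
\end{thm}

\begin{proof}
On the closure of $\B$, the matrices $A$ and $A^\top A$ are injective and $M^{-1}$ is positive definite. By compactness there are $\delta,c>0$ such that, for all such $q$ and all $s$, the vector $w=As$ satisfies
\begin{equation}\label{eq:const}
\delta\|s\|\le(\kappa-\lambda)|w|,\qquad w^\top AM^{-1}A^\top w\ge c|w|^2 .
\end{equation}
Put $x=\|e\|$ and $y=|w|/\delta$, so that $V=\max\{x,y\}$ and $V(0)<R$. We work on the maximal interval on which the solution exists and $V<R$. The functions $x,y,V$ are locally Lipschitz in time. At almost every time all three are differentiable, and $\dot V$ equals the derivative of whichever of $x,y$ attains the maximum.

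\smallskip\noindent\textbf{Case $y\le x$.}
As $K$ and $D$ are diagonal, $\|(I-\tau K)e\|\le(1-\tau\kappa)\|e\|$ for small $\tau>0$. Hence \eqref{eq:e} and \eqref{eq:const} give
\begin{equation}\label{eq:x}
\dot x\le-\kappa x+\|s\|\le-\kappa x+(\kappa-\lambda)y .
\end{equation}
Since $y\le x$, we get $\dot V=\dot x\le-\lambda V$.

\smallskip\noindent\textbf{Case $y>x$.}
Differentiating $w=As$ and using \eqref{eq:s},
\begin{align*}
\dot w&=-\alpha AM^{-1}A^\top w+d,\\
d&:=AK\dot q+\dot As-AM^{-1}C\dot q .
\end{align*}
In this case $e$, $s$ and $\dot q=s-Ke$ are all bounded by constant multiples of $y$. As $\dot A$ and $C$ are linear in $\dot q$ with bounded coefficients, $|d|\le\delta L(y+y^2)$ for a constant $L$ independent of $\alpha$ and of the solution. By \eqref{eq:const},
\begin{equation}\label{eq:y}
\dot y=\frac{w^\top\dot w}{\delta|w|}\le(L+Ly-\alpha c)\,y .
\end{equation}
Set $\bar\alpha=(\kappa+L+LR)/c$. Since $y<R$ and $\alpha>\bar\alpha$, we get $\dot V=\dot y\le-\kappa y\le-\lambda V$.

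\smallskip
Thus $V(t)\le V(0)\exp(-\lambda t)$ on the whole interval. The state stays in the compact subset $\{V\le V(0)\}$ of the open set $\{V<R\}$, so the interval is $[0,\infty)$. Both claims follow.
\end{proof}

The set $\{V<R\}$ is a neighborhood of $(q^r,0)$ that does not depend on $\alpha$, and on it $V$ lies between two positive multiples of $|e|+|\dot q|$. Theorem~\ref{thm:main} therefore contains the local exponential stability obtained in \cite{Rossi}. It also identifies the neighborhood as all of $\B$, for either norm and for unequal kinematic gains.

\begin{remark}[\bf Comparison with a quadratic function]
The shortest alternative we know differentiates $|e|^2+s^\top Ms$. One must then handle $\dot M$, absorb the mixed terms in $e$ and $s$, and fit a sublevel set inside the feasible region. Those sublevel sets leave no room for a velocity error at the boundary of their projection on the configurations, and they do not match the $\infty$-norm ball. By contrast, $\{V<R\}$ is given by the two separate conditions $q\in\B$ and $|w|<\delta R$, so invariance needs no further argument.
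\end{remark}

\section{Feedback controller: the initial velocity}\label{sec:velocity}

Theorem~\ref{thm:main} compares the initial velocity with the commanded one. One could instead read the statement of \cite{Rossi} with $\dot q(0)$ prescribed independently of $q(0)$, and we now examine that reading. Assumption~\ref{ass} and the notation of Section~\ref{sec:main} remain in force.

\subsection{Arbitrary initial velocity}

Any initial velocity can be absorbed by raising the gain. It suffices to give less weight to the velocity error, in the spirit of the linear combination in \cite{Molnar}.

\begin{prop}\label{prop:any}
Let $q(0)\in\B$ and let $\dot q(0)$ be arbitrary. If $\alpha>\bar\alpha$ is so large that
\[
R_0:=x(0)+(\bar\alpha/\alpha)\,y(0)<R,
\]
then the solution exists and $\|q(t)-q^r\|\le R_0\exp(-\lambda t)$ for all $t\ge0$. In particular, $q(t)$ stays in $\B$.
\end{prop}

\begin{proof}
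Let $\theta=\bar\alpha/\alpha\in(0,1)$ and $W=\max\{x,(1-\theta)x+\theta y\}$, so that $W(0)\le R_0$. Inequality \eqref{eq:x} holds whenever $q\in\B$, and \eqref{eq:y} needs only $y>x$ in addition. Suppose $W<R$. If $y\le x$, then $\dot W=\dot x\le-\lambda W$ as before. If $y>x$, then $\theta y\le W\le y$, and
\begin{align*}
\dot W&=(1-\theta)\dot x+\theta\dot y\\
&\le(\kappa-\lambda+L+LR-\bar\alpha c)\,y=-\lambda y\le-\lambda W .
\end{align*}
The last step of the proof of Theorem~\ref{thm:main} now applies to $W$.
\end{proof}

\subsection{Start from rest}

For a scalar kinematic gain, the statement of \cite{Rossi} holds as written for trajectories that start from rest.

\begin{prop}\label{prop:rest}
Let $K=kI$. There exist an open ellipsoid $\U\subseteq\B$ centered at $q^r$ and $\alpha'>0$ such that, if $\alpha>\alpha'$, $q(0)\in\U$ and $\dot q(0)=0$, then $q(t)\in\U$ for all $t\ge0$ and $q(t)\to q^r$ exponentially.
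\end{prop}

\begin{proof}
Measure both errors in the norm $|v|_r=|A_{q^r}v|$, with inner product $\langle\cdot,\cdot\rangle_r$. Put
\[
\xi=|e|_r,\qquad \eta=|s|_r/k,\qquad Z=\max\{\xi,\eta\},
\]
and $H=M^{-1}A^\top A$. At $q=q^r$, \eqref{eq:const} gives $\langle s,Hs\rangle_r\ge c|s|_r^2$ for all $s$. By continuity there is $\rho>0$ such that $Z<\rho$ implies both $V<R$ and $\langle s,Hs\rangle_r\ge\frac c2|s|_r^2$.

Let $\U=\{q:|q-q^r|_r<\rho\}$. At rest $s=ke$, so $Z=\xi$. Hence $\U\subseteq\B$ and $Z(0)<\rho$, and for $\alpha>\bar\alpha$ Theorem~\ref{thm:main} gives global existence and exponential convergence.

Suppose $Z<\rho$. If $\eta\le\xi$, then \eqref{eq:e} gives $\dot\xi\le k(\eta-\xi)\le0$. If $\eta>\xi$, then $|\dot q|_r\le2|s|_r$. Since $K-M^{-1}C$ is bounded on $\{V<R\}$, \eqref{eq:s} then gives $\dot\eta\le(L'-\alpha c/2)\eta$ with $L'$ independent of $\alpha$ and of the solution. For $\alpha>\alpha':=\max\{\bar\alpha,2L'/c\}$, the function $Z$ is therefore nonincreasing, and $\xi(t)\le Z(0)<\rho$ for all $t$.
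\end{proof}

\subsection{Necessity of the restrictions}

Neither $\dot q(0)=0$ nor $K=kI$ can simply be dropped from Proposition~\ref{prop:rest}. Say that a neighborhood $\U\subseteq\B$ of $q^r$ is \emph{invariant for the velocity $v$} if no solution with $q(0)\in\U$ and $\dot q(0)=v$ leaves $\U$.

\begin{prop}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item For every $\alpha>0$ and $v\ne0$, no neighborhood is invariant for $v$.
\item There is a system satisfying Assumption~\ref{ass}, with $n=3$, $m=2$ and $K=\operatorname{diag}(9,1)$, in which no neighborhood is invariant for $v=0$, whatever $\alpha>0$.
\end{enumerate}
\end{prop}

\begin{proof}
1) Suppose $\U$ is invariant for $v$. The acceleration is bounded on the set where $q\in\B$ and $|\dot q-v|\le1$. Hence there is a single $t>0$ such that $v^\top(q(t)-q(0))\ge t|v|^2/2$ for every solution starting in $\U$ with velocity $v$. Taking the supremum over $q(0)\in\U$ gives
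\[
\sup_{q\in\U}v^\top q\ \ge\ \sup_{q\in\U}v^\top q+t|v|^2/2,
\]
which is impossible because $\U$ is bounded.

2) Take one robot with coordinate $q_1$ and a load with coordinate $q_L$. Let $h(q)=(q_1+2q_L,\,q_L,\,0)^\top$, $C=0$ and
\[
M=\begin{bmatrix}2&1\\1&1\end{bmatrix},\quad\text{so}\quad
H=M^{-1}A^\top A=\begin{bmatrix}-1&-3\\3&8\end{bmatrix}.
\]
The closed loop is $\ddot e=-\alpha H(\dot e+Ke)$, and $\operatorname{tr}(HK)=-1$. Solutions starting from rest have the form $e(t)=\Phi(t)e(0)$, where
\[
\Phi(t)=I-\tfrac12\alpha t^2HK+O(t^3).
\]
For small $t>0$ we have $\operatorname{tr}\Phi(t)>2$, so $\Phi(t)$ has an eigenvalue of modulus greater than one. Its powers are unbounded, and hence it maps no bounded neighborhood of the origin into itself.
\end{proof}

In this example the solution with $e(0)=0$ depends linearly on $\dot q(0)$, so for any fixed $\alpha$ a large enough initial velocity drives it out of $\B$. The gain in Proposition~\ref{prop:any} therefore cannot be chosen independently of the initial velocity.

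\section{Conclusions}\label{sec:concl}

Once the initial velocity condition is made explicit, the stability theorem of \cite{Rossi} follows from the two inequalities \eqref{eq:x} and \eqref{eq:y}, each used only while its error is the larger one. Under Assumption~\ref{ass} and for a high enough force gain, they give invariance of the whole feasible ball and any convergence rate below that of the kinematic model.

\end{document}
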